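# ResidualPlanner revisited: a short optimality proof for marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical agencies often publish marginals with Gaussian noise added for privacy. The main theorem about ResidualPlanner, due to Xiao, He, Zhang, and Kifer, says that no Gaussian matrix mechanism does this better, under any regular convex loss function of the cell variances.

We give a short, self-contained proof. From an arbitrary competing mechanism, we read off noise scales that give ResidualPlanner exactly the competitor's average variance on every marginal. The Cauchy–Schwarz inequality shows that the privacy cost does not increase. The proof uses no symmetrization of mechanisms, Fourier transform, or optimality conditions, and it covers all regular losses at once, including those that are not monotone.

## 1 Introduction

A marginal reports how many records have each combination of values on some chosen attributes, such as age and occupation. A *matrix mechanism* [7] releases marginals under differential privacy by measuring linear queries with noise and combining the measurements into unbiased estimates. Choosing the best measurements is an optimization problem over matrices of size exponential in the number of attributes.

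ResidualPlanner [4, 12] reduces this problem to choosing one noise scale for each sub-marginal of the workload. Its optimality theorem says that nothing is lost in the reduction. The original proof averages an optimal mechanism over all renamings of attribute values, classifies the entries of the resulting matrix, and finds its eigenvectors by a case analysis. Lebeda, Nikolov, and Tang [6] later gave a simpler proof, using Fourier factorizations, for the weighted sum of variances and the maximum variance.

We take a more direct route, which never determines what an optimal mechanism looks like. The contributions are these.

1. **A comparison theorem.** For any Gaussian matrix mechanism, an explicit formula gives a ResidualPlanner mechanism with the same average variance on each marginal and no greater privacy cost. The formula does not involve the loss function.
2. **A short optimality proof.** The theorem of [4, 12] follows by convexity, for every workload, every regular loss, and both forms of the optimization problem.
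3. **Existence and uniqueness.** The original theorem speaks of "the optimal" mechanism, and its proof assumes that one exists. As a supplement, we show that one can fail to exist for degenerate losses. If the loss is minimized only at zero, an optimum exists and its privacy cost matrix is unique.

Section 2 sets up notation and Section 3 reviews earlier work. Section 4 states and proves the optimality theorem, Section 5 treats existence and uniqueness, and Section 6 concludes. The appendices contain a worked example, four routine Kronecker product calculations, and the proof for Section 5.

## 2 Preliminaries

Records have attributes $1,\dots,n$, and attribute $i$ takes $m_i\ge2$ values. A dataset is a vector $x$ of counts with $d=\prod_i m_i$ entries. For a set $S$ of attributes, the marginal on $S$ is $Q_Sx$, where

$$Q_S=\bigotimes_{i=1}^n\begin{cases}I_{m_i}& i\in S,\\ \mathbf 1_{m_i}^T& i\notin S.\end{cases}$$

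A *workload* $\mathcal W=\{S_1,\dots,S_k\}$ is a nonempty collection of attribute sets. Table 1 lists the remaining notation. Empty products equal 1.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\mathcal C$ | the closure of $\mathcal W$: all subsets of members of $\mathcal W$ |
| $d_A$ | $\prod_{i\in A}m_i$, the number of cells in the marginal on $A$ |
| $r_A$ | $\prod_{i\in A}(m_i-1)$ |
| $X^\dagger$ | the Moore–Penrose pseudo-inverse of $X$ |
| $\langle X,Y\rangle$ | $\operatorname{tr}(X^TY)$, with norm $\lVert X\rVert_F$ |

### 2.1 Differential Privacy

**Definition 1 (Linear Gaussian mechanism [11]).** Such a mechanism has the form $\mathcal M(x)=Bx+N(0,\Sigma)$, where $B$ and the positive definite matrix $\Sigma$ do not depend on the data. Its *privacy cost matrix* is $\Gamma=B^T\Sigma^{-1}B$. Its *privacy cost* $\mathit{pcost}(\mathcal M)$ is the largest diagonal entry of $\Gamma$.

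The privacy cost determines the usual privacy parameters. For instance, $\mathcal M$ satisfies $\rho$-zCDP with $\rho=\mathit{pcost}(\mathcal M)/2$ [11].

Two facts are immediate from the definition. The range of $\Gamma$ is the row space of $B$, because $\Gamma$ and $B$ have the same kernel. Also, privacy cost matrices add when mechanisms are run together with independent noise.

### 2.2 Matrix Mechanism

A matrix mechanism releases $Bx$ plus zero-mean noise, one noisy answer per row of $B$. It *answers* $\mathcal W$ if every workload marginal has a linear unbiased estimate. Equivalently, the rows of $Q_S$ lie in the row space of $B$ for all $S\in\mathcal W$.

As in [4, 7], a linear Gaussian mechanism is used with the best linear unbiased estimate. Its vector of cell variances on the marginal $S$ is

$$\mathit{Var}(S;\mathcal M)=\operatorname{diag}\big(Q_S\Gamma^\dagger Q_S^T\big).$$

**Example 1.** Our running example has one binary attribute and $\mathcal W=\{\emptyset,\{1\}\}$, so we want the total and the two counts. Adding independent noise of variances $1$ and $1/3$ to the counts gives $\Gamma=\operatorname{diag}(1,3)$. The privacy cost is 3 and the total has variance $4/3$.

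## 3 Additional Related Work

The closest earlier proof is that of Lebeda, Nikolov, and Tang [6]. Building on Barak et al. [1], they add noise to complex Fourier coefficients. They derive necessary and sufficient conditions for a factorization to be optimal and verify them for the weighted sum of variances. They handle the maximum variance by optimizing over the weights and using first-order conditions. Their method also covers product queries, which we do not consider.

Li and Miklau [8] proved the SVD lower bound on total variance, which is tight for marginals. We borrow the standard ingredients of such bounds: the largest diagonal entry is at least the average one, and traces can be compared by Cauchy–Schwarz.

The projections in Section 4.3 are those of the classical ANOVA, or Efron–Stein, decomposition [2], [10, Section 8.3]. Their ranges are the residual spaces of [4, 12]. McKenna et al. [9] diagonalized the Gram matrices of marginal workloads, and He et al. [3] use the same centering matrices to split more general workloads. Using convexity to equalize the cells of a marginal comes from [12]. Arguments that combine symmetry with a trace go back at least to Kiefer's work on optimal design [5].

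The step we add is to fit ResidualPlanner to the competitor separately on each residual space, matching variances exactly. After that, no optimization problem needs to be solved or certified.

## 4 Optimality of ResidualPlanner

We first recall the loss functions and mechanisms of [4, 12] and state the theorem. We then express the mechanisms in terms of projections and compare them with an arbitrary competitor.

### 4.1 Loss Functions

A loss function $\mathcal L(v_1,\dots,v_k)$ takes one nonnegative vector of cell variances per workload marginal.

**Definition 2 (Regular loss function [12]).** $\mathcal L$ is *regular* if it is convex and continuous, attains its minimum at zero, and is unchanged when the entries of any one $v_j$ are permuted.

Write $\mathcal L(\mathcal M)=\mathcal L(\mathit{Var}(S_1;\mathcal M),\dots,\mathit{Var}(S_k;\mathcal M))$. The following problems range over all linear Gaussian mechanisms that answer $\mathcal W$.

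$$\textbf{Privacy constrained:}\quad\text{minimize }\mathcal L(\mathcal M)\text{ subject to }\mathit{pcost}(\mathcal M)\le\gamma.\tag{1}$$

$$\textbf{Utility constrained:}\quad\text{minimize }\mathit{pcost}(\mathcal M)\text{ subject to }\mathcal L(\mathcal M)\le\gamma.\tag{2}$$

### 4.2 Base Mechanisms

The *subtraction matrix* is $\mathrm{Sub}_m=[\,\mathbf 1_{m-1}\;\;-I_{m-1}\,]$. For a set $A$ of attributes, let

$$R_A=\bigotimes_{i=1}^n\begin{cases}\mathrm{Sub}_{m_i}& i\in A,\\ \mathbf 1_{m_i}^T& i\notin A,\end{cases}\qquad\quad \Sigma_A=\bigotimes_{i\in A}\mathrm{Sub}_{m_i}\mathrm{Sub}_{m_i}^T.$$

The *base mechanism* $\mathcal M_A(x;\sigma_A^2)=R_Ax+N(0,\sigma_A^2\Sigma_A)$ releases $r_A$ numbers. Given positive noise scales $(\sigma_A^2)_{A\in\mathcal C}$, the *ResidualPlanner mechanism* $\mathcal M_\sigma$ runs $\mathcal M_A$ independently for every $A\in\mathcal C$.

**Theorem 1 (Optimality [12], [4, Section 4.2]).** *Let $\mathcal W$ be a marginal workload and $\mathcal L$ a regular loss function. Consider either Problem (1) or Problem (2), and suppose it is feasible.*

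1. *For every feasible mechanism there are positive, data-independent constants $(\sigma_A^2)_{A\in\mathcal C}$ such that $\mathcal M_\sigma$ is feasible and has no larger objective value. In particular, whenever an optimal mechanism exists, some $\mathcal M_\sigma$ is optimal.*
2. *Every matrix mechanism that answers $\mathcal W$ releases at least $\sum_{A\in\mathcal C}r_A$ noisy answers, which is the number released by $\mathcal M_\sigma$.*

### 4.3 From Residuals to Projections

Let $J_i=\frac1{m_i}\mathbf 1_{m_i}\mathbf 1_{m_i}^T$ be the matrix that averages over attribute $i$, and define

$$P_A=\bigotimes_{i=1}^n\begin{cases}I-J_i& i\in A,\\ J_i& i\notin A.\end{cases}$$

Each of the following facts is checked one Kronecker factor at a time (Appendix B).

**Lemma 1.** *For all attribute sets $A$ and $S$:*

- *(a) The $P_A$ are orthogonal projections onto mutually orthogonal subspaces. They sum to $I$, and $\operatorname{tr}P_A=r_A$.*
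- *(b) $Q_S^TQ_S=\frac d{d_S}\sum_{A\subseteq S}P_A$.*
- *(c) $R_A^T\Sigma_A^{-1}R_A=\frac d{d_A}P_A$.*
- *(d) Each of $P_A$ and $Q_SP_AQ_S^T$ has constant diagonal.*

By (a) and (b), the row space of $Q_S$ is the sum of the ranges of the $P_A$ with $A\subseteq S$. Therefore

$$\mathcal M\text{ answers }\mathcal W\iff\operatorname{range}(P_A)\subseteq\operatorname{rowspace}(B)\ \text{ for all }A\in\mathcal C.\tag{3}$$

By (c) and (a), the privacy cost matrix of $\mathcal M_\sigma$ and its pseudo-inverse are

$$\Gamma_\sigma=\sum_{A\in\mathcal C}\frac{P_A}{t_A},\qquad\Gamma_\sigma^\dagger=\sum_{A\in\mathcal C}t_AP_A,\qquad\text{where }t_A=\frac{d_A}{d}\,\sigma_A^2.\tag{4}$$

In particular, $\mathcal M_\sigma$ answers $\mathcal W$, and any positive values of the $t_A$ can be obtained by choosing $\sigma$.

### 4.4 Comparison with an Arbitrary Mechanism

Equation (4) says that ResidualPlanner has variance $t_A$ in every unit direction in the range of $P_A$. We set $t_A$ equal to the competitor's average variance on that subspace.

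**Theorem 2 (Comparison).** *Let $\mathcal M$ be a linear Gaussian mechanism that answers $\mathcal W$, with privacy cost matrix $\Gamma$. For $A\in\mathcal C$, set*

$$t_A=\frac{\operatorname{tr}(P_A\Gamma^\dagger)}{r_A},\qquad\sigma_A^2=\frac d{d_A}\,t_A.$$

*These numbers are positive and $\mathit{pcost}(\mathcal M_\sigma)\le\mathit{pcost}(\mathcal M)$. For each $S\in\mathcal W$, every entry of $\mathit{Var}(S;\mathcal M_\sigma)$ equals the average entry of $\mathit{Var}(S;\mathcal M)$.*

*Proof.* **Privacy.** Let $G=\Gamma^{1/2}$, so that $GG^\dagger$ is the orthogonal projection onto the range of $\Gamma$. For $A\in\mathcal C$, (3) gives $GG^\dagger P_A=P_A$. By Cauchy–Schwarz,

$$r_A^2=\langle GP_A,\,G^\dagger P_A\rangle^2\le\lVert GP_A\rVert_F^2\,\lVert G^\dagger P_A\rVert_F^2=\operatorname{tr}(P_A\Gamma)\operatorname{tr}(P_A\Gamma^\dagger).\tag{5}$$

Thus $t_A>0$ and $r_A/t_A\le\operatorname{tr}(P_A\Gamma)$. The diagonal of $\Gamma_\sigma$ is constant by Lemma 1(d), so

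$$d\cdot\mathit{pcost}(\mathcal M_\sigma)=\operatorname{tr}\Gamma_\sigma=\sum_{A\in\mathcal C}\frac{r_A}{t_A}\le\sum_{A\in\mathcal C}\operatorname{tr}(P_A\Gamma)\le\operatorname{tr}\Gamma\le d\cdot\mathit{pcost}(\mathcal M).\tag{6}$$

The middle inequality holds because the numbers $\operatorname{tr}(P_A\Gamma)$, over all $A$, are nonnegative and sum to $\operatorname{tr}\Gamma$.

**Variances.** By (4), $\operatorname{tr}(P_A\Gamma_\sigma^\dagger)=r_At_A=\operatorname{tr}(P_A\Gamma^\dagger)$ for each $A\in\mathcal C$. Summing over $A\subseteq S$ and using Lemma 1(b) gives

$$\operatorname{tr}\big(Q_S\Gamma_\sigma^\dagger Q_S^T\big)=\operatorname{tr}\big(Q_S\Gamma^\dagger Q_S^T\big).$$

So the two variance vectors have the same sum. The entries of the first are all equal, by (4) and Lemma 1(d). ∎

*Proof of Theorem 1.* Given a feasible $\mathcal M$, take $\mathcal M_\sigma$ from Theorem 2. Its noise scales are computed from $\Gamma$, so they do not depend on the data.

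Each vector $\mathit{Var}(S;\mathcal M_\sigma)$ is the average of the cyclic shifts of $\mathit{Var}(S;\mathcal M)$. Applying convexity and permutation invariance to one argument of $\mathcal L$ at a time gives $\mathcal L(\mathcal M_\sigma)\le\mathcal L(\mathcal M)$. Neither the loss nor the privacy cost has increased, which proves part 1 for both problems.

For part 2, (3) shows that the row space of $B$ contains mutually orthogonal subspaces of dimensions $r_A$, for $A\in\mathcal C$. Hence $B$ has at least $\sum_{A\in\mathcal C}r_A$ rows, whatever the noise distribution. ∎

**Remark 1.** Matching variances exactly matters because a regular loss need not be monotone. An example is $\lvert\operatorname{mean}(v_1)-\operatorname{mean}(v_2)\rvert$.

The symmetrization step in [4, Appendix B] averages privacy cost matrices and asserts that the variances are averaged too. In fact they can become strictly smaller (Appendix A). That is harmless for monotone losses but leaves a gap for the others. Theorem 2 covers both kinds.

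## 5 Existence and Uniqueness of the Optimum

This section is not needed for Theorem 1. It examines the assumption in [4] that an optimal mechanism exists. Taking traces in (4) and using Lemma 1 recovers the closed forms of [12]:

$$\mathit{pcost}(\mathcal M_\sigma)=\sum_{A\in\mathcal C}\frac{r_A}{d_A\sigma_A^2},\qquad\mathit{Var}(S;\mathcal M_\sigma)=\Big(\frac1{d_S^2}\sum_{A\subseteq S}r_Ad_A\sigma_A^2\Big)\mathbf 1.\tag{7}$$

They show that feasibility alone does not guarantee an optimum.

**Example 2.** In the running example, let the loss be the variance of the total, with weight zero on the two counts. This loss is regular. For ResidualPlanner, Problem (1) with $\gamma=1$ asks us to minimize $\sigma_\emptyset^2$ subject to $1/\sigma_\emptyset^2+1/(2\sigma_{\{1\}}^2)\le1$. The infimum is 1 and is not attained. By Theorem 1, no other mechanism that answers $\mathcal W$ is optimal either.

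So the words "whenever an optimal mechanism exists" cannot be removed from Theorem 1. The next result shows that they are automatically satisfied for the usual losses, including the weighted sum and weighted maximum of variances with positive weights.

**Theorem 3.** *In the setting of Theorem 1, suppose that zero is the only minimizer of $\mathcal L$. Then exactly one choice of $(\sigma_A^2)_{A\in\mathcal C}$ makes $\mathcal M_\sigma$ optimal, and every optimal mechanism has privacy cost matrix $\Gamma_\sigma$.*

## 6 Conclusion and Future Work

ResidualPlanner is optimal because it can reproduce any competitor's average variance on each residual space at no extra privacy cost. The loss function enters only afterwards, through convexity.

The comparison uses nothing about marginals beyond Lemma 1. For prefix-sum and range workloads, the Gram matrices are in general not linear combinations of the $P_A$. It would be interesting to know whether an approximate comparison holds for them.

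## References

1. B. Barak, K. Chaudhuri, C. Dwork, S. Kale, F. McSherry, and K. Talwar. Privacy, accuracy, and consistency too: a holistic solution to contingency table release. PODS, 2007.
2. B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics* 9, 1981.
3. G. He, Y. Xiao, J. Bai, X. Gu, Z. Ding, W. Yin, and D. Kifer. Accurate and scalable matrix mechanisms via divide and conquer. arXiv:2604.00868, 2026.
4. G. He, Y. Xiao, L. Toksoz, Z. Ding, D. Zhang, and D. Kifer. ResidualPlanner+: a scalable matrix mechanism for marginals and beyond. arXiv:2305.08175.
5. J. Kiefer. Construction and optimality of generalized Youden designs. In *A Survey of Statistical Design and Linear Models*, North-Holland, 1975.
6. C. J. Lebeda, A. Nikolov, and H. Tang. Weighted Fourier factorizations: optimal Gaussian noise for differentially private marginal and product queries. PODS, 2026. Our description follows arXiv:2512.21499.
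7. C. Li, G. Miklau, M. Hay, A. McGregor, and V. Rastogi. The matrix mechanism: optimizing linear counting queries under differential privacy. *VLDB Journal* 24, 2015.
8. C. Li and G. Miklau. Optimal error of query sets under the differentially-private matrix mechanism. ICDT, 2013. arXiv:1202.3399.
9. R. McKenna, G. Miklau, M. Hay, and A. Machanavajjhala. HDMM: optimizing error of high-dimensional statistical queries under differential privacy. arXiv:2106.12118, 2021.
10. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
11. Y. Xiao, Z. Ding, Y. Wang, D. Zhang, and D. Kifer. Optimizing fitness-for-use of differentially private linear queries. *PVLDB* 14, 2021.
12. Y. Xiao, G. He, D. Zhang, and D. Kifer. An optimal and scalable matrix mechanism for noisy marginals under convex loss functions. NeurIPS, 2023.

## Appendix A: A Run-through of the Comparison

In Example 1, $d=2$, $r_\emptyset=r_{\{1\}}=1$, and

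$$\Gamma^\dagger=\begin{bmatrix}1&0\\0&1/3\end{bmatrix},\qquad P_\emptyset=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad P_{\{1\}}=\frac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$

Theorem 2 gives $t_\emptyset=t_{\{1\}}=2/3$. ResidualPlanner therefore measures the sum of the counts with $\sigma_\emptyset^2=4/3$ and their difference with $\sigma_{\{1\}}^2=2/3$. By (7), the total still has variance $4/3$, and each count has variance $2/3$, the average of $1$ and $1/3$. The privacy cost falls from $3$ to $3/2$.

By contrast, averaging $\Gamma$ over the two renamings of the attribute gives $2I$. Each count then has variance $1/2$ rather than $2/3$, which illustrates Remark 1.

## Appendix B: Proof of the Projection Identities

*Proof of Lemma 1.* Kronecker products multiply factor by factor, and their traces multiply.

(a) The matrices $J_i$ and $I-J_i$ are orthogonal projections with product $0$, sum $I$, and traces $1$ and $m_i-1$. Taking Kronecker products gives each claim.

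(b) The $i$th factor of $Q_S^TQ_S$ is $(I-J_i)+J_i$ for $i\in S$ and $m_iJ_i$ otherwise. Expand the product.

(c) For $i\in A$, the $i$th factor is $\mathrm{Sub}_{m_i}^T(\mathrm{Sub}_{m_i}\mathrm{Sub}_{m_i}^T)^{-1}\mathrm{Sub}_{m_i}$, the orthogonal projection onto the row space of $\mathrm{Sub}_{m_i}$. Those $m_i-1$ rows are independent and orthogonal to $\mathbf 1$, so the projection is $I-J_i$. For $i\notin A$, the factor is $\mathbf 1\mathbf 1^T=m_iJ_i$.

(d) Every factor of either matrix is $J_i$, $I-J_i$, or a scalar, and so has constant diagonal. ∎

## Appendix C: Existence and Uniqueness Proof

*Proof of Theorem 3.* Write $z=(\sigma_A^2)_{A\in\mathcal C}$. By (7), the loss of $\mathcal M_\sigma$ is continuous and convex in $z>0$, and its privacy cost is continuous and strictly convex.

**Existence.** Let $\delta>0$ be the minimum of $\mathcal L(v)-\mathcal L(0)$ over nonnegative unit vectors $v$. Convexity gives $\mathcal L(v)\ge\mathcal L(0)+\delta\lVert v\rVert$ when $\lVert v\rVert\ge1$. Hence a bound on the loss bounds all the variances.

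By Theorem 1, some $z^0$ is feasible. The feasible $z$ whose objective is at most that of $z^0$ form a nonempty set

$$K=\{z>0:\ \mathit{pcost}(\mathcal M_\sigma)\le a,\ \mathcal L(\mathcal M_\sigma)\le b\}$$

for some $a>0$ and $b$. By (7), the first inequality gives $z_A\ge r_A/(d_Aa)$. The second bounds $z_A$ above, because $z_A$ has a positive coefficient in the variance of some workload marginal. So $K$ is compact and the objective has a minimizer in $K$. By Theorem 1, that minimizer is optimal among all mechanisms.

**All optimal mechanisms have the same privacy cost.** This is clear for Problem (2). In Problem (1), suppose an optimal mechanism has privacy cost $\lambda\gamma$ with $0<\lambda<1$. Multiplying its noise covariance by $\lambda$ keeps it feasible and changes its nonzero variance vector $v$ to $\lambda v$. Then

$$\mathcal L(\lambda v)\le\lambda\mathcal L(v)+(1-\lambda)\mathcal L(0)<\mathcal L(v),$$

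a contradiction. So every optimal mechanism has privacy cost $\gamma$.

**Uniqueness.** The midpoint of two distinct optimal vectors $z$ would be optimal and would have strictly smaller privacy cost. Hence the optimal $z$ is unique.

Now let $\mathcal M$ be any optimal mechanism. The mechanism $\mathcal M_\sigma$ from Theorem 2 is also optimal, so equality holds throughout (6).

- For $A\notin\mathcal C$, this gives $\lVert GP_A\rVert_F^2=\operatorname{tr}(P_A\Gamma)=0$, so $\Gamma P_A=0$.
- For $A\in\mathcal C$, equality holds in (5), so $GP_A=cG^\dagger P_A$ for a scalar $c$. Multiplying by $G$ gives $\Gamma P_A=cP_A$, and taking traces gives $c=1/t_A$.

Summing over all $A$ yields $\Gamma=\Gamma_\sigma$. ∎
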